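\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\hq}{\widehat q}
\newcommand{\hK}{\widehat K}
\newcommand{\win}[1]{[\![#1]\!]}

\title{\LARGE\bf Mesh-Independent Safety Certificates for\\ Smooth, Rayleigh-Damped Soft Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive control of a finite-element soft robot plans with a reduced-order model (ROM), so its safety rests on a bound for the ROM error. The recent CoRE-MPC scheme fits this bound to data and leaves its certification at the finite-element scale open. We first identify an obstruction. On a quasi-uniform three-dimensional mesh with $N$ states, under body-force disturbances of size $\bar d\le1$, every ellipsoid that covers the reachable transverse errors also contains element strains of order $\bar dN^{1/6}$. This holds for every weighted norm and every ROM of order up to a constant fraction of $N$. We then give a certificate that avoids the obstruction. It applies to finite-strain hyperelastic models with linear tetrahedra and tangent-stiffness Rayleigh damping, started on a planned motion that is regular and is statically and linearly stable. If the ROM residual and the disturbance have sufficiently small size $\varepsilon$, it bounds the error of every node and every element gradient by $C\varepsilon$ for all time. It also gives collision margins within $C\varepsilon^2$ of the smallest valid ones. The full-order model is evaluated only on the ROM manifold. For smooth, elastically anchored bodies on quasi-uniform meshes, the constants depend on the body and on the regularity and stability bounds of the plan, but not on $N$. The certificate yields a recursively feasible and safe MPC with one extra state.
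\end{abstract}

\section{Introduction}

A soft robot avoids an obstacle only if every point of its body does. Its finite-element full-order model (FOM) is too large for real-time optimization, so model predictive control (MPC) plans with a ROM and backs off from the constraints by an error bound. The mesh is a numerical choice and not a property of the robot. A useful bound should therefore survive mesh refinement.

For linear FOMs, error bounds and safe reduced-order MPC are available~\cite{lorenzetti,kohler}. For nonlinear FOMs, the scheme in~\cite{alora} uses an invariant manifold, and~\cite{asadi} propagates a norm ball over a finite horizon to select the ROM order. CoRE-MPC~\cite{core}, the starting point of this work, treats general manifolds with a tangential and a transverse radius. Its rates must hold on an entire tube, defined by weighted Euclidean norms. In~\cite{core} they are certified for an oscillator chain and a Burgers equation. For a finite-element soft robot they are fitted to rollouts, and tight certified bounds at that scale are listed as an open issue.

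The difficulty is that the stress depends nonlinearly on the deformation gradient of each element, and a mean-square bound says little about a single element. Reduced-basis certificates such as~\cite{veroy} do not meet this problem, because their nonlinearity is smooth in the energy norm. For the viscoelastic continuum, linearized stability of an equilibrium implies nonlinear stability in norms that control the strain pointwise~\cite{potier}. For static finite-element problems, mesh-uniform gradient estimates are given in~\cite{rannacher,dolzmann}. We know of no result that bounds the error of a moving ROM at finite strain, under persistent disturbances, uniformly in time and in the mesh.

\emph{Contribution:} We show that ellipsoidal tubes lose control of the strains under refinement, although the true strains remain small, and we give a certificate that proves the latter.
\begin{itemize}
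\item \textbf{Obstruction}: For body-force disturbances of any fixed size, a transverse ellipsoid around a reconstruction with bounded strains contains inverted elements once a quasi-uniform mesh is fine enough. No weighted norm, lifting, or ROM order $o(N)$ prevents this (Thm.~\ref{thm:nogo}).
\item \textbf{Error bound}: Along regular, stable plans with small residual and disturbance, one scalar radius bounds all nodal and element errors (Thm.~\ref{thm:cert}). Collision margins are determined up to second order (Cor.~\ref{cor:tight}). No sampling of the $N$-dimensional error set is needed.
\item \textbf{Mesh independence}: For smooth bodies on quasi-uniform meshes, the size of the bound and its range of validity do not depend on $N$ (Thm.~\ref{thm:mesh}). The same is then true of the constraint tightening in the MPC (Thm.~\ref{thm:mpc}).
\end{itemize}
The positive results use Rayleigh damping with the tangent stiffness and a robot that starts on the plan. For bodies with corners the certificate is valid, but we do not prove that its constants stay bounded.

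\textit{Outline:} After the model in Section~\ref{sec:problem}, we prove the obstruction (Section~\ref{sec:nogo}), the certificate and its mesh independence (Section~\ref{sec:cert}), and the MPC guarantees (Section~\ref{sec:mpc}).

\textit{Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathrm{GL}^+$ is the set of $3\times3$ matrices with positive determinant. $\Omega_R(x)$ is the part of $\Omega$ within distance $R$ of $x$. The positive constants $c,C$ may change from line to line.

\section{Problem Formulation}
\label{sec:problem}

The body is a bounded connected Lipschitz domain $\Omega\subset\R^3$ of unit volume and density. It is covered by a conforming mesh of tetrahedra $T$, each with a marked point $x_T$ interior to $T\cap\Omega$. Integrals are taken over $\Omega$, so curved boundaries are allowed. The mesh is \emph{$\kappa$-regular} of size $h$ if every $T$ has diameter at most $h$ and $T\cap\Omega$ contains the ball of radius $h/\kappa$ around $x_T$.

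Let $V$ be the space of continuous piecewise affine displacement fields, with hat functions $\varphi_i$ and lumped masses $m_i=\int\varphi_i$. Write $v_i$ for nodal values and $\nabla_Tv$ for the gradient on $T$, and set
\begin{gather*}
\langle v,w\rangle=\sum_im_i\,v_i\cdot w_i,\qquad \|v\|_p^p=\sum_im_i|v_i|^p,\\
\|v\|_\infty=\max_i|v_i|,\qquad \|v\|_V^2=\|v\|_2^2+\int|\nabla v|^2 .
\end{gather*}
The dual norm of $\|\cdot\|_V$ is $\|\cdot\|_{V'}$. Since $\sum m_i=1$, we have $\|v\|_{V'}\le\|v\|_2\le\|v\|_4\le\|v\|_\infty$. Jensen's inequality gives $\|v\|_{L^2}\le\|v\|_2$. For a matrix field $S$, define $\dv S\in V$ by $\langle\dv S,v\rangle=-\int S:\nabla v$.

The material has a stored energy $W\in C^4(\mathrm{GL}^+)$, which need not be convex. Springs of bounded stiffness density $k(x)\ge0$ anchor the body, and its boundary is free. The internal force $F(q)\in V$ and the tangent stiffness $K(q)$ are
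\begin{equation*}
\langle F(q),v\rangle=\int DW(I+\nabla q):\nabla v+k\,q\cdot v,\quad K=DF.
\end{equation*}
We use Rayleigh damping $\alpha I+\beta K(q)$ with $\alpha\ge0$ and $\beta>0$, and choose the time unit so that $\beta=1$. The FOM is
\begin{equation}
\ddot q+\alpha\dot q+K(q)\dot q+F(q)=Gu+d,
\label{eq:fom}
\end{equation}
with state $(q,\dot q)\in\R^N$ and input $u$ in a compact set $\mathcal U$. The disturbance is measurable with $\|d(t)\|_4\le\bar d$, which includes all body forces bounded by $\bar d$. On a regular mesh, $N$ is comparable to $h^{-3}$.

The ROM is $\dot z=R(z,u)$ with $z\in\R^r$. A lifting $\Phi=(\Phi_q,\Phi_v)$ reconstructs displacement and velocity. The state constraints are $\Psi_j(q)\le0$, where each $\Psi_j$ is $1$-Lipschitz for the norm $\|q\|_\infty+\max_T|\nabla_Tq|$. They can thus limit element strains as well as nodal positions.

We seek an error bound that (i) holds for all time and all admissible disturbances, (ii) evaluates the FOM only offline and only on the range of $\Phi$, and (iii) does not deteriorate as $h\to0$.

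\section{Limits of Ellipsoidal Tubes}
\label{sec:nogo}

In~\cite{core}, a matrix $P\in\R^{r\times N}$ extracts reduced coordinates from the state $x=(q,\dot q)$. The transverse error $x-\Phi(Px)$ is confined to
\begin{equation*}
\mathcal E=\{x\in\ker P:\|x\|_\Theta\le\rho_\perp\},\quad\|x\|_\Theta^2=x^\top\Theta x,
\end{equation*}
with a free weight $\Theta\succ0$. Consider the simplest task, which is to stand still.

\begin{theorem}[Ellipsoidal obstruction]
\label{thm:nogo}
Let $DW(I)=0$. There is $c_0>0$, depending only on $\Omega,W,k,\alpha,\kappa$, with the following property. Take a $\kappa$-regular mesh, $0<\bar d\le1$, $r\le c_0N$, and any $P,\Phi,\Theta,\rho_\perp$. Suppose that every solution of~\eqref{eq:fom} with $x(0)=0$, $u=0$, and $\|d\|_\infty\le\bar d$ satisfies $\|x(1)-\Phi(Px(1))\|_\Theta\le\rho_\perp$. Then, for some element $T$, the set
\begin{equation*}
\mathcal E_T=\{\nabla_Te:(e,v)\in\mathcal E\}
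\end{equation*}
contains every matrix of norm at most $c_0\bar dN^{1/6}$.
\end{theorem}

\begin{proof}
Choose $n\ge cN$ elements with pairwise disjoint vertex sets, and take $c_0$ so small that $r\le n/2$. Each $\mathcal E_T$ is compact, convex, and symmetric. Let $R_0$ be the largest inradius among the chosen elements. For each of them there is a matrix $Z_T$ with $|Z_T|=1$ and $|Z_T:\nabla_Te|\le R_0$ on $\mathcal E$.

\emph{A reachable cube:} For $y\in\R^n$, let $e_y\in V$ have the value $y_TZ_T(\xi-x_T)$ at each vertex $\xi$ of a chosen element $T$, and vanish at all other nodes. Then $\nabla_Te_y=y_TZ_T$. With $|y|_\infty=\max|y_T|$, we also have $|\nabla e_y|+h^{-1}|e_y|\le C|y|_\infty$ everywhere.

Put $q(t)=(3t^2-2t^3)e_y$ and define $d$ by~\eqref{eq:fom}. Since $|\nabla\varphi_i|\le C/h$ and $m_i\ge ch^3$, we get $\|d\|_\infty\le C|y|_\infty/h$ for $|y|_\infty\le c$. Hence $(e_y,0)$ is reachable at time $1$ whenever $|y|_\infty\le c\bar dh$.

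The subspace $\mathcal Y=\{y:P(e_y,0)=0\}$ has dimension at least $n/2$. If $y\in\mathcal Y$ and $|y|_\infty\le c\bar dh$, both $\pm(e_y,0)$ lie within $\rho_\perp$ of $\Phi(0)$, so $(e_y,0)\in\mathcal E$. In particular, $\rho_\perp>0$. Thus $|y|_*:=R_0\|(e_y,0)\|_\Theta/\rho_\perp$ is an inner-product norm on $\mathcal Y$ with
\begin{equation}
|y|_\infty\le|y|_*\le\frac{R_0}{c\bar dh}\,|y|_\infty .
\label{eq:sandwich}
\end{equation}

\emph{A cube section is far from round:} Take a basis $y^j$ of $\mathcal Y$ that is orthonormal for $|\cdot|_*$ and orthogonal for $|\cdot|$. The first inequality in~\eqref{eq:sandwich} gives $\sum_j(y^j_T)^2\le1$ for each $T$, so $\sum_j|y^j|^2\le n$. The vectors with $|y^j|\le2$ therefore span a subspace $\mathcal Y'$ of dimension at least $n/4$, on which $|y|\le2|y|_*$.

A vertex $y$ of $\mathcal Y'\cap[-1,1]^n$ has at least $n/4$ coordinates equal to $\pm1$. Hence $|y|_*\ge\sqrt n/4$, and~\eqref{eq:sandwich} gives $R_0\ge c\bar dh\sqrt n/4\ge c_0\bar dN^{1/6}$.
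\end{proof}

The second step is an elementary case of known results on large subspaces of $\ell_\infty^n$~\cite{figiel}. If the deformation gradients of $\Phi(0)$ stay bounded under refinement, then $\Phi(0)+\mathcal E$ eventually contains an inverted element. The FOM is undefined there, so the rate bounds required in~\cite{core} do not exist.

\begin{remark}[Choice of disturbance norm]
Take $y$ with a single nonzero entry of small fixed size. The construction gives a strain of that size with $\|d\|_p\le Ch^{3/p-1}$. For $p<3$, including the Euclidean case, no mesh-independent strain bound can therefore vanish with $\|d\|_p$. This is why we use $\|d\|_4$.
\end{remark}

\section{Strain-Resolving Error Certificates}
\label{sec:cert}

Section~\ref{sec:dyn} rewrites the error dynamics in terms of the internal force. Section~\ref{sec:main} proves the certificate on an arbitrary mesh, and Section~\ref{sec:mesh} bounds its constants under refinement.

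\subsection{Force-Error Dynamics}
\label{sec:dyn}

A \emph{plan} is a measurable input $u(t)$ together with a path $\hq(t)\in V$ that has a locally Lipschitz derivative. Its \emph{residual} is
\begin{equation*}
f_0=Gu-\ddot{\hq}-\alpha\dot{\hq}-\hK\dot{\hq}-F(\hq),\qquad \hK=K(\hq).
\end{equation*}
Let $e=q-\hq$, and assume throughout that $e(0)=\dot e(0)=0$. Taylor's formula gives $F(q)-F(\hq)=\hK e-\dv Q$, with
\begin{equation}
Q=\int_0^1(1-\theta)D^3W(I+\nabla\hq+\theta\nabla e)[\nabla e,\nabla e]\,\mathrm d\theta.
\label{eq:Q}
\end{equation}
Since $K(q)\dot q$ is the time derivative of $F(q)$, the error obeys
\begin{equation}
\ddot e+\alpha\dot e+\dot a+a=f,\qquad a=\hK e-\dv Q,
\label{eq:error}
\end{equation}
with $f=f_0+d$. The \emph{linearized error} $e_{\rm lin}$ solves~\eqref{eq:error} with $Q=0$, the same $f$, and zero initial data.

Set $\gamma=1-\alpha$ and $\omega=\dot e+a-\gamma e$, a change of variables in the spirit of Pego~\cite{pego}. Then~\eqref{eq:error} becomes
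\begin{equation}
\dot e=\gamma e-a+\omega,\qquad\dot\omega=-\omega-\gamma e+f.
\label{eq:pego}
\end{equation}
The second equation acts node by node and contains no stiffness. It will let us bound the force error $a$ in $\|\cdot\|_4$.

To pass from forces to strains, we use three further norms. For elementwise constant $S$ and for $e,f\in V$, let
\begin{align*}
\|S\|_H&=\max_T|S_T|+\max_{T\ne T'}\frac{|S_T-S_{T'}|}{|x_T-x_{T'}|^{1/4}},\\
\|e\|_X&=\|e\|_\infty+\|\nabla e\|_H,\\
\|f\|_Y&=\min\{\|g\|_4+\|S\|_H:f=g+\dv S\}.
\end{align*}
The norm $\|\cdot\|_H$ is submultiplicative, and $\|f\|_Y\le\|f\|_4$.

\subsection{A Single Radius for All Nodes and Elements}
\label{sec:main}

\begin{assumption}[Regular and stable plan]
\label{ass:plan}
There are a compact set $\mathcal K\subset\mathrm{GL}^+$ and constants $B,\Gamma,\lambda>0$ and $a_0\in(0,1]$ such that the following hold at all times.
\begin{enumerate}
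\item[(i)] $I+\nabla_T\hq\in\mathcal K$ and $|\nabla_T\dot{\hq}|\le B$ for all $T$, and $\|\nabla\hq\|_H\le B$.
\item[(ii)] $\langle\hK v,v\rangle\ge a_0\|v\|_V^2$ for all $v\in V$.
\item[(iii)] The transition matrix from time $t'$ to $t\ge t'$ of
\begin{equation}
\dot e=(\gamma-\hK)e+\omega,\qquad\dot\omega=-\omega-\gamma e
\label{eq:hom}
\end{equation}
has norm at most $\Gamma\mathrm e^{-\lambda(t-t')}$ for $\|e\|_2+\|\omega\|_2$.
\end{enumerate}
\end{assumption}

These conditions concern the plan alone, and they allow large strains and rotations. Proposition~\ref{prop:slow} gives a test for (iii). The mesh enters through two further constants $s$ and $\Lambda$, chosen so that, for all $v,f\in V$ and all times,
\begin{equation}
\|v\|_4\le s\|v\|_2^{1/4}\|v\|_V^{3/4},\qquad\|\hK^{-1}f\|_X\le\Lambda\|f\|_Y .
\label{eq:static}
\end{equation}
In this subsection, constants depend only on the \emph{data}
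\begin{equation*}
(W,\ \alpha,\ \sup k,\ \mathcal K,\ B,\ a_0,\ \Gamma,\ \lambda,\ s,\ \Lambda).
\end{equation*}

Let $\mu=\min\{a_0/4,\lambda/2\}$. A \emph{radius} is a positive function $\rho$ for which $\mathrm e^{\mu t}\rho(t)$ is nondecreasing. Convolving a radius with $\mathrm e^{-t}$ or $\mathrm e^{-\lambda t}$ gives at most $C\rho$.

By (i), $\hK$ and its time derivative are bounded from $V$ to $V'$. Fix $\tau\in(0,1]$ so that $\hK$ changes by at most $a_0/6$ in this norm over any time $\tau$. For a scalar function $\phi$, extended by zero to negative times, define
\begin{equation*}
\win{\phi}(t)^2=\int_{t-\tau}^t(t-t')^{-8/9}\phi(t')^2\,\mathrm dt'.
\end{equation*}
If $|\phi|\le\rho$, then $\win\phi\le C\rho$. The first lemma is an elementary form of maximal regularity with a time weight (cf.~\cite{pruss}).

\begin{lemma}[Parabolic estimate]
\label{lem:par}
Let Assumption~\ref{ass:plan} hold and let $\rho$ be a radius. If $\dot v+\hK v=g$, $v(0)=0$, and $\win{\|g\|_{V'}}\le\rho$ on $[0,t_1]$, then $\|v\|_4+\win{\|v\|_V}\le C\rho$ there.
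\end{lemma}

\begin{proof}
We have $\frac{\mathrm d}{\mathrm dt}\|v\|_2^2+a_0\|v\|_V^2\le\|g\|_{V'}^2/a_0$ and $\int_{t-\tau}^t\|g\|_{V'}^2\le\rho(t)^2$. Summing over past windows of length $\tau$ and using $2\mu\le a_0/2$ gives
\begin{equation}
\|v(t)\|_2^2+\int_{t-\tau}^t\|v\|_V^2\le C\rho(t)^2.
\label{eq:energy}
\end{equation}

Fix $t$ and put $A=\hK(t)$. On $[t-\tau,t]$, let $\zeta(t')=1-(t-t')/\tau$ and $w=\zeta v$. Then $w(t-\tau)=0$ and
\begin{equation*}
\dot w+Aw=g_2:=g_1+(A-\hK)w,\qquad g_1=\zeta g+v/\tau.
\end{equation*}
Write $\mathcal N(g)=\win{\|A^{-1/2}g\|_2}(t)$. By~\eqref{eq:energy}, $\mathcal N(g_1)\le C\rho(t)$.

Consider the components along an eigenvector of $A$ with eigenvalue $\nu$. Cauchy--Schwarz gives
\begin{equation*}
|\nu w(t')|^2\le\int_{t-\tau}^{t'}\nu\mathrm e^{-\nu(t'-\sigma)}|g_2(\sigma)|^2\,\mathrm d\sigma.
\end{equation*}
Chebyshev's integral inequality, for one decreasing and one increasing factor, gives
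\begin{equation*}
\int_\sigma^t\nu\mathrm e^{-\nu(t'-\sigma)}(t-t')^{-8/9}\,\mathrm dt'\le9(t-\sigma)^{-8/9}.
\end{equation*}
Together these yield $\mathcal N(Aw)\le3\mathcal N(g_2)$. The choice of $\tau$ gives $\mathcal N((A-\hK)w)\le\mathcal N(Aw)/6$. Hence $\mathcal N(g_2)\le2\mathcal N(g_1)$ and $\mathcal N(Aw)\le C\rho(t)$. This bounds $\win{\|v\|_V}$ on the half-window where $\zeta\ge1/2$, and~\eqref{eq:energy} bounds it on the other half.

Finally, the spectral theorem and the first inequality in~\eqref{eq:static} give $\|\mathrm e^{-\sigma A}g\|_4\le C\sigma^{-7/8}\|A^{-1/2}g\|_2$. Duhamel's formula and Cauchy--Schwarz then give
\begin{equation*}
\|v(t)\|_4^2\le C\mathcal N(g_2)^2\int_0^\tau\sigma^{-7/4+8/9}\,\mathrm d\sigma\le C\rho(t)^2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[From loads to strains]
\label{lem:lin}
Let Assumption~\ref{ass:plan} hold and let $\rho$ be a radius. Let $e$ solve~\eqref{eq:error} with zero initial data, for any elementwise constant $Q$ that is Lipschitz in time with $Q(0)=0$. If
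\begin{equation*}
\|f\|_Y+\|Q\|_H+\win{\|\dot Q\|_{L^2}}\le\rho\quad\text{on }[0,t_1],
\end{equation*}
then $\|e\|_X+\win{\|\dot e\|_V}\le C_0\rho$ there, where $C_0$ depends only on the data.
\end{lemma}

\begin{proof}
Split $f=g+\dv S_0$ measurably, with $\|g\|_4+\|S_0\|_H\le2\rho$, and solve $\dot S+S=S_0$, $S(0)=0$. Replacing $(f,Q)$ by $(g,Q+S)$ leaves $e$ unchanged. Up to a constant factor, we may thus also assume $\|f\|_4\le\rho$.

\emph{Mean-square error:} Solve $\dot w+\hK w=\dv Q$, $w(0)=0$. Lemma~\ref{lem:par} gives $\|w\|_2\le C\rho$. By~\eqref{eq:pego}, the pair $(e-w,\omega)$ solves~\eqref{eq:hom} with the forcing $(\gamma w,f-\gamma w)$. Condition (iii) now gives $\|e\|_2\le C\rho$.

\emph{Force error:} Let $\sigma=\sup\|a\|_4/\rho$ and $\eta=\sup\|e\|_V/\rho$ over $[0,t_1]$. Both are finite. From
\begin{equation*}
a_0\|e\|_V^2\le\langle a+\dv Q,e\rangle\le\|a\|_4\|e\|_2+\|Q\|_{L^2}\|e\|_V
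\end{equation*}
we get $\eta\le C(1+\sqrt\sigma)$. Since $\|e\|_4\le s\|e\|_V$ and $\|a\|_{V'}\le C\|e\|_V+\|Q\|_{L^2}$, equations~\eqref{eq:pego} give
\begin{equation*}
\|\omega\|_4+\|\dot\omega\|_4+\|\dot e\|_{V'}\le C(1+\eta)\rho .
\end{equation*}
The velocity error $v=\dot e$ satisfies $v(0)=0$ and
\begin{equation*}
\dot v+\hK v=\gamma v+\dot\omega-\dot{\hK}e+\dv\dot Q.
\end{equation*}
Lemma~\ref{lem:par} yields $\|v\|_4+\win{\|v\|_V}\le C(1+\eta)\rho$. As $a=\gamma e+\omega-v$, it follows that $\sigma\le C(1+\eta)\le C(1+\sqrt\sigma)$. Hence $\sigma,\eta\le C$.

\emph{Strain error:} Apply~\eqref{eq:static} to $e=\hK^{-1}(a+\dv Q)$.
\end{proof}

\begin{theorem}[Strain-resolving certificate]
\label{thm:cert}
Let Assumption~\ref{ass:plan} hold. There are $\bar\rho,C_1,C_2>0$, depending only on the data, with the following property. Let $\rho$ be a radius with
\begin{equation}
\|f_0(t)\|_Y+\bar d\le\rho(t)\le\varepsilon\le\bar\rho\quad\text{for all }t\ge0.
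\label{eq:radius}
\end{equation}
Then, for every admissible disturbance, the solution of~\eqref{eq:fom} that starts on the plan exists for all $t\ge0$, has no inverted element, and satisfies
\begin{equation}
\|e\|_X\le C_1\rho,\qquad\|e-e_{\rm lin}\|_X\le C_2\,\varepsilon\rho.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Choose $\delta_0\in(0,1]$ so that the closed $\delta_0$-neighborhood of $\mathcal K$ lies in $\mathrm{GL}^+$. On this compact set, $D^3W$ is Lipschitz and $D^4W$ is bounded. For $\|e\|_X\le\delta_0$, formula~\eqref{eq:Q} and condition (i) give
\begin{equation*}
\|Q\|_H\le C\|e\|_X^2,\qquad|\dot Q|\le C|\nabla e|\,(|\nabla\dot e|+|\nabla e|).
\end{equation*}

Let $Z(t)$ be the supremum of $(\|e\|_X+\win{\|\dot e\|_V})/\rho$ over $[0,t]$. Then $Z(0)=0$. Moreover, $Z$ is continuous, because the numerator is continuous and $\rho$ can only jump upward. As long as $Z\varepsilon\le\delta_0$,
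\begin{equation}
\|Q\|_H+\win{\|\dot Q\|_{L^2}}\le C_3Z^2\varepsilon\rho
\label{eq:Qbound}
\end{equation}
for a constant $C_3$. Lemma~\ref{lem:lin} then gives $Z\le C_0(1+C_3Z^2\varepsilon)$. Set
\begin{equation*}
\bar\rho=\min\{\delta_0/(3C_0),\ 1/(9C_0^2C_3)\}.
\end{equation*}
Now $Z\le3C_0$ implies $Z\le2C_0$, so $Z\le C_1:=2C_0$ throughout. The deformation gradients stay in a compact subset of $\mathrm{GL}^+$ and~\eqref{eq:fom} is linear in $\dot q$, so the solution is global.

The difference $e-e_{\rm lin}$ solves~\eqref{eq:error} with $f=0$ and the same $Q$. Lemma~\ref{lem:lin} and~\eqref{eq:Qbound} give the second bound with $C_2=C_0C_3C_1^2$.
\end{proof}

The constant $C_1$ may be conservative, but the second bound in~\eqref{eq:main} identifies the leading term exactly. For a node $i$ and a unit vector $n$, one adjoint solve gives a kernel $\psi$ with $n\cdot e_{{\rm lin},i}(t)=\int_0^t\langle\psi(t,t'),f(t')\rangle\,\mathrm dt'$. Define
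\begin{equation*}
m_{\rm lin}(t)=\int_0^t\langle\psi(t,t'),f_0(t')\rangle+\bar d\,\|\psi(t,t')\|_{4/3}\,\mathrm dt'.
\end{equation*}

\begin{corollary}[Second-order tight margins]
\label{cor:tight}
Under the hypotheses of Theorem~\ref{thm:cert}, let $m(t)=\sup_dn\cdot e_i(t)$ be the smallest valid margin for the nonlinear FOM along a given plan. Then, for all $t$,
\begin{equation*}
m(t)\le m_{\rm lin}(t)+C_2\varepsilon^2\le m(t)+2C_2\varepsilon^2.
\end{equation*}
\end{corollary}

\begin{proof}
By H\"older duality, $m_{\rm lin}=\sup_dn\cdot e_{{\rm lin},i}$. By~\eqref{eq:main}, the two suprema differ by at most $C_2\varepsilon^2$.
\end{proof}

Condition (iii) concerns a linear system, so quadratic Lyapunov functions can verify it without meeting Theorem~\ref{thm:nogo}. One such function gives a test that does not involve $N$.

\begin{proposition}[Stability test]
\label{prop:slow}
Let condition (ii) hold and put $\eta=[(1+\alpha/a_0)^2+2/a_0]^{-1}$. If $|\langle\dot{\hK}v,v\rangle|\le\frac\eta3\langle\hK v,v\rangle$ for all $v$ and all times, then (iii) holds with $\lambda=\eta/6$ and with $\Gamma$ depending only on $\alpha$ and $a_0$.
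\end{proposition}

\begin{proof}
With $p=\omega+e$, system~\eqref{eq:hom} reads $\dot e=p-(\alpha+\hK)e$, $\dot p=-\hK e$. Let $U_1=\langle\hK^{-1}p,p\rangle$, $U_2=\langle\hK e,e\rangle$, $U=U_1+\|e\|_2^2$, and $E=U-2\eta\langle\hK^{-1}p,e\rangle$. Since $\eta\le a_0/2$, we have $U/2\le E\le3U/2$. The terms of $\dot E$ containing $\dot{\hK}$ total at most $\eta U/2$. The others total at most
\begin{multline*}
-2U_2+2\eta\|e\|_2^2-2\eta U_1+2\eta(1+\alpha/a_0)\sqrt{U_1U_2}\\
\le-U_2-\eta U_1\le-\eta U.
\end{multline*}
Thus $\dot E\le-\eta E/3$, which gives the decay of $\|e\|_2$. The second equation of~\eqref{eq:hom} gives that of $\|\omega\|_2$.
\end{proof}

\emph{Offline construction:} At a given configuration, $a_0$ is obtained from a generalized eigenvalue. Up to absolute factors, $\|\cdot\|_X$ is a maximum of $O(N^2)$ linear functionals, and the unit ball of $\|\cdot\|_H$ is a polytope with $O(N^2)$ facets. For each functional, the worst force is given by an $\ell^{4/3}$ norm and the worst stress by a linear program. Hence $\Lambda$ is computable within an absolute factor in time polynomial in $N$.

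By a Neumann series, $\Lambda$ at most doubles if the field $D^2W(I+\nabla\hq)$ changes by at most $1/(2\Lambda)$ in $\|\cdot\|_H$. It therefore suffices to sample the reduced coordinates. On fitted or regular meshes, $s$ follows from the Sobolev constant of $\Omega$.

\subsection{Independence of the Mesh}
\label{sec:mesh}

\begin{theorem}[Mesh independence]
\label{thm:mesh}
Let $\partial\Omega$ be smooth, let the mesh be $\kappa$-regular, and let conditions (i) and (ii) hold. Then~\eqref{eq:static} holds with $s$ and $\Lambda$ depending only on $\Omega,\kappa,W,k,\mathcal K,B,a_0$. Consequently, for plans that satisfy Assumption~\ref{ass:plan} with common constants, $\bar\rho$, $\mu$, $C_1$, and $C_2$ can be chosen independently of the mesh.
\end{theorem}

We use the classical Schauder estimate for the traction problem~\cite{adn,giaquinta}, in the following form. Let $\mathbb A\in C^{1/4}(\overline\Omega)$ be symmetric, and let
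\begin{equation*}
\mathfrak a(y,\phi)=\int\mathbb A\nabla y:\nabla\phi+k\,y\cdot\phi
\end{equation*}
be coercive on $H^1(\Omega;\R^3)$. Coercivity implies strong ellipticity and the complementing condition~\cite{simpson}. Let $x\in\overline\Omega$ and $R\le\operatorname{diam}\Omega$. Suppose that $y\in H^1$ satisfies $\mathfrak a(y,\phi)=\int g\cdot\phi-S:\nabla\phi$ for all $\phi\in H^1$ vanishing outside $\Omega_{2R}(x)$. With $[\cdot]$ the $1/4$-H\"older seminorm,
\begin{multline}
\|\nabla y\|_{L^\infty}+R^{1/4}[\nabla y]\le C\bigl(R^{-3/2}\|y\|_{H^1}\\
+\|S\|_{L^\infty}+R^{1/4}[S]+R^{1/4}\|g\|_{L^4}\bigr).
\label{eq:schauder}
\end{multline}
The left side is taken on $\Omega_R(x)$ and the right side on $\Omega_{2R}(x)$. The constant depends only on $\Omega$, $\sup k$, $\|\mathbb A\|_{C^{1/4}}$, and the coercivity constant.

The transfer to the mesh combines local energy estimates~\cite{nitsche} with duality~\cite{rannacher}. Related estimates for Dirichlet problems are in~\cite{dolzmann}.

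\begin{proof}
On a regular mesh $\|v\|_4\le C\|v\|_{L^4}$, so the Gagliardo--Nirenberg inequality bounds $s$. For $h$ above any fixed threshold, all the norms are uniformly equivalent and (ii) bounds $\Lambda$. We may therefore take $h$ small. Let $v=\hK^{-1}(g+\dv S)$ with $\|g\|_4+\|S\|_H\le1$. We must show $\|v\|_X\le C$.

\emph{A continuum problem:} An elementwise constant field with bounded $H$-norm is the cell average of a field with bounded $C^{1/4}$-norm. To see this, extend its values from the points $x_T$, and correct each average by a bump of height $O(h^{1/4})$ in the inscribed ball. Replace $S$ in this way, and let $\mathbb A$ be such a replacement of $D^2W(I+\nabla\hq)$.

Similarly, functions dual to the $\varphi_i$ and supported in inscribed balls represent $\langle g,\cdot\rangle$ on $V$ by a function of bounded $L^4$-norm, which we again call $g$. Since gradients in $V$ are elementwise constant, $\mathfrak a=\langle\hK\cdot,\cdot\rangle$ on $V$.

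For small $h$, the form $\mathfrak a$ is coercive on $H^1$ with constant $a_0/2$. Otherwise, take counterexamples with $h\to0$ whose coefficients converge uniformly. Applying (ii) to interpolants of smooth fields shows that the limit form is coercive with constant $a_0$, a contradiction.

Hence $v$ is the Galerkin approximation of the solution $y\in H^1$ of $\mathfrak a(y,\phi)=\int g\cdot\phi-S:\nabla\phi$. By~\eqref{eq:schauder}, $\|y\|_{C^{1,1/4}}\le C$.

Define $I_hy\in V$ by evaluating, at each node, the affine Taylor polynomial of $y$ at a nearest point of $\overline\Omega$. This operator reproduces affine maps, so on $T\cap\Omega$
\begin{equation}
h^{-1}|y-I_hy|+|\nabla(y-I_hy)|\le Ch^{1/4}[\nabla y]_{\Omega_{Ch}(x_T)}.
\label{eq:interp}
\end{equation}
Put $\xi=y-I_hy$ and $\chi=v-I_hy$. Then $\mathfrak a(\chi-\xi,\cdot)=0$ on $V$, and $\|\chi\|_{H^1}\le Ch^{1/4}$. Since $|x_T-x_{T'}|\ge2h/\kappa$, it suffices to prove $|\nabla\chi|\le Ch^{1/4}$.

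Let $\ell=Jh$, where $J$ is large and $\ell$ is small. The constants below do not depend on $J$. Set
\begin{equation*}
E=\max_{x\in\overline\Omega}\ell^{-3/2}\|\nabla\chi\|_{L^2(\Omega_\ell(x))},
\end{equation*}
and fix a maximizer $x$. Since $\nabla\chi$ is elementwise constant,
\begin{equation}
|\nabla\chi|\le CJ^{3/2}E,\quad\|\chi\|_{L^\infty}\le C(J^{3/2}E+h^{1/4}).
\label{eq:inverse}
\end{equation}

\emph{Local energy:} Let $D=\Omega_{3\ell}(x)$, let $\chi_0$ be $\chi$ minus its mean on $D$, and put $M=\ell^{-4}\|\chi_0\|_{L^1(D)}$. Take a cutoff $\zeta$ that equals $1$ within distance $\ell$ of $x$, vanishes beyond $2\ell$, and has $|\nabla^j\zeta|\le C\ell^{-j}$ for $j\le2$. Let $\phi\in V$ be the nodal interpolant of $\zeta^2\chi_0$. As $\chi_0$ is affine on each element, interpolation and Poincar\'e's inequality give
\begin{gather*}
\|\zeta^2\chi_0-\phi\|_{H^1}\le CJ^{-1}\ell^{3/2}E,\\
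\|\phi\|_{H^1}\le C\ell^{3/2}E,\qquad\|\phi\|_{L^1}\le C\ell^4E.
\end{gather*}
By symmetry of $\mathbb A$,
\begin{equation*}
\mathfrak a(\zeta\chi_0,\zeta\chi_0)\le\mathfrak a(\chi_0,\zeta^2\chi_0)+C\ell^{-2}\|\chi_0\|_{L^2(D)}^2.
\end{equation*}
Also $\mathfrak a(\chi_0,\phi)=\mathfrak a(\xi,\phi)-\int k(\chi-\chi_0)\cdot\phi$. Coercivity therefore gives
\begin{equation*}
E^2\le C\ell^{-5}\|\chi_0\|_{L^2(D)}^2+CE\bigl(E/J+h^{1/4}+\ell\|\chi\|_{L^\infty}\bigr).
\end{equation*}
Nash's inequality on $D$ bounds the first term by $CE^{6/5}M^{4/5}$. By Young's inequality,
\begin{equation}
E\le C\bigl(M+E/J+h^{1/4}+\ell\|\chi\|_{L^\infty}\bigr).
\label{eq:local}
\end{equation}

\emph{Duality:} Write $M=\int\psi\cdot\chi$, where $\psi$ is supported in $D$, has mean zero, and satisfies $|\psi|\le2\ell^{-4}$. Let $w\in H^1$ solve $\mathfrak a(w,\phi)=\int\psi\cdot\phi$ for all $\phi\in H^1$. For $x'\in\Omega$, put $R=R(x')=\ell+|x'-x|$ and $\Omega'=\Omega_{R/10}(x')$. We claim that
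\begin{equation}
\|w\|_{H^1(\Omega')}\le CR^{-3/2}.
\label{eq:decay}
\end{equation}
For $R\le100\ell$, this follows from coercivity and Poincar\'e's inequality on $D$. For $R>100\ell$, solve $\mathfrak a(w',\phi)=(w,\phi)_{H^1(\Omega')}$. Then $\|w'\|_{H^1}\le C\|w\|_{H^1(\Omega')}$, and $w'$ solves the homogeneous problem in $\Omega_{R/2}(x)$. By~\eqref{eq:schauder},
\begin{align*}
\|w\|_{H^1(\Omega')}^2=\int\psi\cdot w'&\le C\|\nabla w'\|_{L^\infty(D)}\\
&\le CR^{-3/2}\|w\|_{H^1(\Omega')},
\end{align*}
which proves~\eqref{eq:decay}.

Now apply~\eqref{eq:schauder} to $w$. We have $\|\psi\|_{L^4}\le C\ell^{-13/4}$, and $\psi$ vanishes on $\Omega'$ when $R>100\ell$. This gives $[\nabla w]\le CR^{-13/4}$ on $\Omega_{R/20}(x')$. Galerkin orthogonality and~\eqref{eq:interp}, applied to both $y$ and $w$, yield
\begin{align*}
M&=\int\psi\cdot\xi+\mathfrak a(\chi-\xi,w-I_hw)\\
&\le Ch^{1/4}+Ch^{1/4}\!\int\frac{|\nabla\chi|+h^{1/4}+h\|\chi\|_{L^\infty}}{R(x')^{13/4}}\,\mathrm dx'\\
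&\le Ch^{1/4}+CJ^{-1/4}\bigl(E+h\|\chi\|_{L^\infty}\bigr).
\end{align*}
The last step uses that $R$ varies by a bounded factor on balls of radius $\ell$, and that $\int R^{-13/4}\le C\ell^{-1/4}$.

Combining this with~\eqref{eq:inverse} and~\eqref{eq:local} gives
\begin{equation*}
E\le Ch^{1/4}+C(J^{-1/4}+J^{5/2}h)E.
\end{equation*}
Fix $J$ large and then take $h$ small to absorb the last term. Then~\eqref{eq:inverse} gives $|\nabla\chi|\le Ch^{1/4}$, as required.
\end{proof}

\begin{remark}[The two results on the same robot]
Let $\partial\Omega$ be smooth, $\int k>0$, $DW(I)=0$, and $D^2W(I)[S,S]\ge c|S+S^\top|^2$. By Korn's inequality and Proposition~\ref{prop:slow}, the plan $\hq=0$, $u=0$ satisfies Assumption~\ref{ass:plan} uniformly over $\kappa$-regular meshes. For a fixed $0<\bar d\le\min\{\bar\rho,1\}$, all element gradients thus stay below $C_1\bar d$ forever, on every such mesh. Yet every ellipsoid in Theorem~\ref{thm:nogo} contains gradients of size $c_0\bar dN^{1/6}$.
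\end{remark}

\begin{remark}[Residuals under refinement]
Let $\hq$ interpolate a smooth continuum motion. Its element stresses and their rates differ from the continuum cell averages by $O(h)$, which is $O(h^{3/4})$ in $\|\cdot\|_H$. Mass lumping and the anchors add $O(h)$. Suppose the loads are discretized consistently and the continuum residual is a small $L^4$ force plus the weak divergence of a small $C^{1/4}$ stress. Then $\|f_0\|_Y$ is small on all fine regular meshes, so one smooth ROM serves them all.
\end{remark}

\section{Predictive Control with the Certificate}
\label{sec:mpc}

Let $R$ be $C^1$ and $\Phi$ be $C^2$, with consistent kinematics $D\Phi_q(z)R(z,u)=\Phi_v(z)$. Every ROM trajectory then defines a plan $\hq=\Phi_q(z)$, whose residual is a function $f_0(z,u)$. Fix a compact set $\mathcal Z$ and an offline bound $b(z,u)\ge\|f_0(z,u)\|_Y+\bar d$ on $\mathcal Z\times\mathcal U$.

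Take a stage cost $\mathcal L$, a sampling period $\delta$, and a horizon $t_f\ge\delta$. At update $i$, the controller holds a pair $(z_i,\rho_i)$, with $\rho_0>0$, and solves
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min_{z,u,\rho}\ &\int_0^{t_f}\mathcal L(z,u)\,\mathrm dt\\
\text{s.t. }\ &\dot z=R(z,u),\quad z(0)=z_i,\quad(z,u)\in\mathcal Z\times\mathcal U,\\
&\rho\text{ is a radius},\quad\rho(0)\ge\rho_i,\label{eq:mpc_rad}\\
&b(z,u)\le\rho\le\bar\rho,\label{eq:mpc_b}\\
&\Psi_j(\Phi_q(z))+C_1\rho\le0\quad\text{for all }j,\label{eq:mpc_tight}\\
&R(z(t_f),u(t_f))=0,\label{eq:mpc_term}
\end{align}
\end{subequations}
with the path constraints imposed on all of $[0,t_f]$. It applies the input of any feasible solution for a time $\delta$ and sets $(z_{i+1},\rho_{i+1})=(z(\delta),\rho(\delta))$. For absolutely continuous $\rho$, being a radius is the linear constraint $\dot\rho\ge-\mu\rho$, so the problem has $r+1$ states.

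\begin{theorem}[Closed-loop guarantees]
\label{thm:mpc}
Suppose that all ROM trajectories in $\mathcal Z\times\mathcal U$ satisfy Assumption~\ref{ass:plan} and~\eqref{eq:static} with common constants. Suppose also that the FOM starts at $\Phi(z_0)$ and that~\eqref{eq:mpc} is initially feasible. Then~\eqref{eq:mpc} stays feasible. For every admissible disturbance and all $t\ge0$, we have $u(t)\in\mathcal U$ and $\Psi_j(q(t))\le0$ for all $j$, and no element inverts.
\end{theorem}

\begin{proof}
\emph{Recursive feasibility:} As is standard, shift a feasible solution by $\delta$ and extend it by its terminal value. By~\eqref{eq:mpc_term} the extension solves the ROM, and it inherits the constraints that hold at $t_f$.

\emph{Constraint satisfaction:} The applied pieces form one ROM trajectory, and hence a plan. By~\eqref{eq:mpc_rad} their radii form one radius, which satisfies~\eqref{eq:radius} by~\eqref{eq:mpc_b}. Theorem~\ref{thm:cert} and~\eqref{eq:mpc_tight} give $\Psi_j(q)\le\Psi_j(\hq)+C_1\rho\le0$.
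\end{proof}

The argument is pathwise, so the cost may depend on measurements. Unlike~\cite{core}, the scheme does not reset the nominal state to the measurement.

\section{Conclusion}

Under distributed disturbances, ellipsoidal tubes on fine three-dimensional meshes contain strains that the robot never reaches. Bounding the internal force in $\ell^4$ and converting it to strain by a static estimate avoids this loss. For stable plans with small residuals and disturbances, the resulting certificate covers every node and element for all time and is tight up to second order. For smooth, Rayleigh-damped bodies on quasi-uniform meshes, it is independent of the mesh size.

We have not evaluated the constants on a specific robot, and $\bar\rho$ may be small for slender or lightly damped bodies. Mesh independence at corners and clamped edges remains open, as do contact, other viscous laws, and resets of the nominal state.

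\end{document}
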